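\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,float,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fy}{\mathfrak y}
\newcommand{\fs}{\mathfrak s}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\vu}{\mathbf u}
\newcommand{\vg}{\mathbf g}
\newcommand{\spin}{\boldsymbol\sigma}
\newcommand{\rsum}{\mathop{{\sum}^{*}}}
\newcommand{\thto}{\xrightarrow{\mathfrak D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

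\begin{document}
\title{Spherical spin glass model with external field\\ at all scales of temperature and field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the 2-spin spherical Sherrington--Kirkpatrick model when the temperature $T$ and the field strength $h$ are arbitrary bounded sequences. There are four regimes. In each of them we find the joint limit law, with all thermal moments, of the overlaps with the external field, with the leading eigenvectors, and with a replica. We also find the sample-to-sample law of the susceptibility and of the part of the free energy that is due to the field. The three low temperature scales $h\sim N^{-1/2},N^{-1/3},N^{-1/6}$ of Baik, Collins-Woodfin, Le Doussal and Wu merge in the window $|T-1|+h=O(N^{-1/3})$, where we construct the limiting Gibbs measure and the scaling function of the susceptibility. We give a necessary and sufficient condition for the replica overlap to be Gaussian. We also prove the conjecture of those authors on the signed overlap with the ground state, through a total variation approximation of the whole spin vector.
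\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The model, definitions, and notation}

The spherical Sherrington--Kirkpatrick (SSK) model is a mean-field spin glass with continuous spins. It has a phase transition at $T=1$ when there is no external field, and none when the field is positive and fixed. Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW} described the passage between these two situations by computing the free energy and three overlaps at fixed $T\neq1$, for several power scalings of the field. Here we allow every scaling of both parameters.

The spin variable $\spin$ lies on the sphere of radius $\sqrt N$ in $\R^N$, and the Hamiltonian is
\[
\mathcal H(\spin)=-\tfrac12\spin\cdot M\spin-h\,\vg\cdot\spin .
\]
Let $\beta=1/T$. The partition function $Z_N$ is the average of $e^{-\beta\mathcal H}$ over the sphere, the free energy is $\mathcal F_N(T,h)=\frac TN\log Z_N$, and $\langle\cdot\rangle$ is the thermal (Gibbs) average. Let $\lambda_1\ge\dots\ge\lambda_N$ and $\vu_1,\dots,\vu_N$ be the eigenvalues and unit eigenvectors of $M$. We choose the signs so that $n_i:=\vu_i\cdot\vg\ge0$. The overlaps are
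\[
\fM=\frac{\vg\cdot\spin}{N},\qquad \fG_i=\frac{\vu_i\cdot\spin}{\sqrt N},\qquad \fR=\frac{\spin^{(1)}\cdot\spin^{(2)}}N ,
\]
where $\spin^{(1)},\spin^{(2)}$ are independent draws from the same Gibbs measure. Thus $\fG_1$ is the signed overlap with the ground state. A superscript $(\ell)$, $\ell=1,2$, always refers to a replica. For $h>0$, the susceptibility and the field-induced free energy are
\[
\X=\frac{\langle\fM\rangle}{h},\qquad \D=\mathcal F_N(T,h)-\mathcal F_N(T,0).
\]

\subsection{Assumptions on disorder samples and parameters}

The matrix $M$ is a GOE matrix, with $\Var M_{ij}=(1+\delta_{ij})/N$, and $\vg$ is an independent standard Gaussian vector. Hence the $n_i$ are absolute values of independent standard Gaussians, and they are independent of the eigenvalues. We call $(\lambda_i,n_i)_{i\le N}$ the disorder sample. The parameters $T=T_N>0$ and $h=h_N\ge0$ are deterministic and bounded above. Nothing else is assumed about them. In particular $T$ may tend to $0$ or to $1$ at any rate. Statements about $\X$ and $\D$ assume $h>0$.

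\subsection{Summary of prior research}

The model and a contour integral for $Z_N$ are due to Kosterlitz, Thouless and Jones \cite{KTJ}. For $h=0$, the fluctuations of the free energy were found by Baik and Lee \cite{BL} away from $T=1$, and by Landon \cite{Lan} and Johnstone, Klochkov, Onatski and Pavlyshyn \cite{JKOP} near $T=1$. The replica overlap for $h=0$ was studied by Nguyen and Sosoe \cite{NS} for $1-\beta\ge N^{-1/3+\tau}$ and by Landon and Sosoe \cite{LS1} for fixed $T<1$. Du and Huang \cite{DH} recently found its limit law at $(T,h)=(1,0)$. They note that their proof adapts to $\beta-1=O(N^{-1/3})$, still with $h=0$.

The field scales $N^{-1/6}$ and $N^{-1/2}$ first appeared in the zero temperature work of Fyodorov and Le Doussal \cite{FL}; see Kivimae \cite{Kiv} for a rigorous treatment of the first. The computations of \cite{BCLW} are presented without error estimates, and several were proved by Landon and Sosoe \cite{LS2} for a closely related model. Specifically, \cite{LS2} shows that $\fM$ and $\fR$ are Gaussian when the deterministic critical point is at distance at least $N^{-2/3+\tau}$ from the spectral edge, for some $\tau>0$. For fixed $T<1$ and $h\sim N^{-1/6}$, it finds the law of $\fM$ and expands the Laplace transform of $N^{1/3}\fR$ at arguments that tend to zero. For fixed $T<1$ and $h\sim N^{-1/2}$, it finds the two-point law of $\fR$. Collins-Woodfin \cite{CW} proved the prediction for $\fM$ at this last scale. Collins-Woodfin and Le \cite{CWL} recently found the fluctuations of $\mathcal F_N$ along the curve in the $(T,h)$ plane at which the field begins to affect them.

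Three questions were left open in \cite{BCLW}: the behavior near $(T,h)=(1,0)$ (Section 8.7 there), the law of the signed overlap $\fG_1$ (Conjecture 11.1), and the overlaps with the other eigenvectors (Section 11.3). We answer all three. We also remove the factor $N^\tau$ from the Gaussian regime and show that the resulting condition is necessary. In addition, we prove the predictions of \cite{BCLW} for $\fG_1^2$, and for the law of $\fR$ at $h\sim N^{-1/6}$, for which we know of no earlier proof.

\subsection{Method of analysis}

We view the Gibbs measure as a Gaussian vector conditioned on its norm. This point of view is classical; see \cite{BK,Dry,Luk}, and \cite{DH} for the SSK model. Instead of computing a separate contour integral for each overlap, we prove one dimension-free conditioning lemma for polynomials in the Gaussian coordinates. It applies whenever the squared norm is asymptotically normal, which is the case in two of the regimes. In the other two we solve the constraint for one or two coordinates and obtain an explicit density for the rest. The random matrix input is the edge estimate of \cite{LS1}. We condense it into the tightness of one random variable, after which almost all of the analysis is deterministic.

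\subsection{Organization of the paper}

Section \ref{sec:high} summarizes the results. Section \ref{sec:rep} contains the integral representations and the conditioning lemma, and Section \ref{sec:rmt} the random matrix estimates. Sections \ref{sec:I}--\ref{sec:IV} treat the overlaps and the susceptibility in the four regimes. Each gives the analysis and then states the theorem that it proves. Section \ref{sec:fe} treats the free energy, and Section \ref{sec:sharp} shows that the Gaussian regime cannot be enlarged.

\section{Highlights of the results}\label{sec:high}

\subsection{The four regimes}

Set
\[
b=N^{1/3}(\beta-1),\qquad H=N^{1/3}\beta^{1/2}h,\qquad L=\beta N^{1/3}=N^{1/3}+b ,
\]
and write $b_\pm=\max(\pm b,0)$. The regimes are:
\begin{itemize}
\item[I.] (Gaussian) $b_-+H^2/(1+b_+)\to\infty$.
\item[II.] (mesoscopic) $b\to\infty$ and $H^2/b\to c\in(0,\infty)$.
\item[III.] (microscopic) $b\to\infty$ and $H^2/b\to0$.
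\item[IV.] (critical) $(b,H)\to(b_*,H_*)\in\R\times[0,\infty)$.
\end{itemize}
Every sequence $(T,h)$ has a subsequence in one of them. For fixed $T<1$, the conditions $H\sqrt b\asymp1$, $H\asymp1$ and $H^2\asymp b$ give the scales $h\sim N^{-1/2}$, $N^{-1/3}$ and $N^{-1/6}$ of \cite{BCLW}. These three curves meet in regime IV.

Let $s_k(x)=\int(x-\lambda)^{-k}\dd\sigma_{scl}(\lambda)$, where $\sigma_{scl}$ is the semicircle law on $[-2,2]$. If $h>0$ or $T>1$, let $\gamma_0=\gamma_0(T,h)>2$ solve
\begin{equation}\label{eq:gamma0}
Ts_1(\gamma_0)+h^2s_2(\gamma_0)=1 .
\end{equation}
Otherwise set $\gamma_0=2$. We write $s_k$ for $s_k(\gamma_0)$.

\subsection{Results for the overlaps}

\begin{theorem}\label{thm:main}
In each of the regimes I--IV, the normalized overlaps $\fM^{(\ell)}$, $\fG_i^{(\ell)}$ ($i$ fixed) and $\fR$ converge jointly, in thermal law and with all thermal moments. The scales and limits are those of Table \ref{tab:1}. In regimes I and III the limit depends on auxiliary parameters, which are assumed to converge.
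\end{theorem}

\begin{table}[H]
\centering\small\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l|l|c}
Regime&$\fM$&$\fG_1$&$\fR$&Theorem\\\hline
I&$N^{-1/2}\sigma_\fM$ Gaussian&$(N\beta(\gamma_0-2))^{-1/2}$ Gaussian&$N^{-1/2}\sigma_\fR$ Gaussian&\ref{thm:I}\\
II&$(T/N)^{1/2}$ Gaussian&$L^{-1/2}$ Gaussian&$L^{-1}$ weighted $\chi^2$&\ref{thm:II}\\
III&$N^{-1/2}$ [Gaussian&Bernoulli sign; for $\fG_1^2$,&Bernoulli sign; for $|\fR|$,&\ref{thm:III}\\[-5pt]
&\quad $+$ Bernoulli]&$(1+H)L^{-1}$ [$\chi^2$ or Gaussian]&$L^{-1}$ weighted $\chi^2$&\\
IV&$N^{-1/2}$ Gaussian&$N^{-1/6}\,\fy_1$&$N^{-1/3}\sum_i\fy_i^{(1)}\fy_i^{(2)}$&\ref{thm:IV}
\end{tabular}
\caption{Thermal fluctuations of the overlaps. The last column locates the precise statements. In the last row, $\fy$ is drawn from the limiting Gibbs measure constructed in Section \ref{sec:IV}.}\label{tab:1}
\end{table}

\begin{theorem}\label{thm:sharp}
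The following are equivalent.
\begin{itemize}
\item[(i)] $(T,h)$ is in regime I.
\item[(ii)] $N^{2/3}(\gamma_0-2)\to\infty$.
\item[(iii)] After some sample-dependent centering and scaling, the thermal law of $\fR$ converges in probability to the standard Gaussian law.
\end{itemize}
\end{theorem}

\subsection{Geometry of the Gibbs measure}

Throughout regime III we approximate the whole spin vector in total variation. The sign of $\fG_1$ and the $N-1$ coordinates $\fG_2,\dots,\fG_N$ become independent. The coordinates are Gaussian, and the sign has mean $\tanh(n_1h\sqrt{N(1-T)}/T)$. The case of fixed $T<1$ and $h\sim N^{-1/2}$ contains Conjecture 11.1 of \cite{BCLW}. The transverse part of the spin is not uniform: for fixed $i\ge2$ the variance of $\vu_i\cdot\spin$ is of order $TN^{2/3}$. In regime II the mass $1-T$ is shared among the edge eigenvectors in explicit random proportions.

\subsection{Susceptibility and free energy}

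\begin{theorem}\label{thm:resp}
The susceptibility and the field-induced free energy have the expansions in Table \ref{tab:2}. In regime III the last term is correct up to a factor that tends to $1$ in probability. In the other regimes the expansions hold in distribution, at the scale of the last term.
\end{theorem}

\begin{table}[H]
\centering\small\renewcommand{\arraystretch}{1.9}
\begin{tabular}{l|l|l}
Regime&$\X$ (Theorems \ref{thm:I}--\ref{thm:IV})&$\D$ (Theorem \ref{thm:fe})\\\hline
I&$s_1+N^{-1/2}\sigma_s\,\NN$&$\int_0^hx\,s_1(\gamma_0(T,x))\dd x+h^2\sqrt{s_2/(2N)}\,\NN$\\
II&$1+N^{-1/3}\cE(\varsigma)$&$\frac{h^2}2+\frac{1-T}{2N^{2/3}}\big(\varsigma-\alpha_1+c\,\cE(\varsigma)\big)$\\
III&$1+\frac{n_1\sqrt{1-T}}{h\sqrt N}\tanh\frac{n_1h\sqrt{N(1-T)}}T$&$\frac{h^2}2+\frac TN\log\cosh\frac{n_1h\sqrt{N(1-T)}}T$\\
IV&$1+2N^{-1/3}\partial_{H^2}\log\cZ(b_*,H_*)$&$\frac{h^2}2+\frac1N\log\frac{\cZ(b_*,H_*)}{\cZ(b_*,0)}$
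\end{tabular}
\caption{Sample-to-sample fluctuations. Here $\NN$ is a standard Gaussian and $\alpha_1$ is the top point of the GOE Airy point process. The quantities $\cE,\sigma_s,\varsigma,\cZ$ are defined in \eqref{eq:E}, \eqref{eq:sigmas}, \eqref{eq:varsigma}, \eqref{eq:Z}.}\label{tab:2}
\end{table}

The results of \cite{BCLW,LS2,CWL} concern $\mathcal F_N$ itself. They do not resolve $\D$ when it fluctuates less than $\mathcal F_N(T,0)$, as it does in regimes III and IV and in the weak-field part of regime I. All of our limits are in distribution with respect to the sample. We make no claim about averages over the disorder.

\section{Contour integral representations}\label{sec:rep}

\subsection{The Gibbs measure as a conditioned Gaussian}

Put $a_i=N^{2/3}(\lambda_i-2)$ and $y_i=\sqrt L\,\fG_i$. Then $|y|^2=L$, and the Gibbs density of $y$ on this sphere is proportional to $\exp(\frac12\sum a_iy_i^2+H\,n\cdot y)$. Moreover,
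\begin{equation}\label{eq:dict}
\sqrt{N/T}\,\fM=N^{-1/6}\,n\cdot y,\qquad N^{1/3}\X=\frac{\langle n\cdot y\rangle}H,\qquad L\fR=y^{(1)}\cdot y^{(2)}=L-\tfrac12|y^{(1)}-y^{(2)}|^2 .
\end{equation}
Define
\[
A_k(w)=\sum_{i=1}^N\frac1{(w-a_i)^k},\qquad B_k(w)=\sum_{i=1}^N\frac{n_i^2}{(w-a_i)^k}.
\]
Fix $z>a_1$ and let
\[
d_i=z-a_i,\qquad m_i=\frac{Hn_i}{d_i},\qquad Y_i=m_i+\frac{\xi_i}{\sqrt{d_i}},\qquad Q=|Y|^2-L .
\]
Under $\E$ the $\xi_i$ are independent standard Gaussians and the sample is frozen. We write $\|\cdot\|_p$ for the corresponding norms. Under $\langle\cdot\rangle$ we define $\xi$ by $Y=y$, so that $Q=0$. We have $V:=\Var Q=2A_2(z)+4H^2B_3(z)$. The \emph{critical point} is the unique $z>a_1$ for which $\E Q=0$, that is,
\begin{equation}\label{eq:saddle}
A_1(z)+H^2B_2(z)=L .
\end{equation}

With $\omega_i=(1-2\ii t/d_i)^{-1}$, Gaussian integration gives
\begin{equation}\label{eq:psi}
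\psi(t):=\E e^{\ii tQ}=e^{-\ii tL}\prod_i\omega_i^{1/2}e^{\ii tm_i^2\omega_i},\qquad
|\psi(t)|=\prod_i\Big(1+\frac{4t^2}{d_i^2}\Big)^{-1/4}\exp\Big(-\frac{2t^2m_i^2/d_i}{1+4t^2/d_i^2}\Big).
\end{equation}
Each factor of $|\psi|$ decreases in $|t|$. Since $\log(1+x)\ge x/5$ on $[0,4]$,
\begin{equation}\label{eq:psismall}
|\psi(t)|\le e^{-Vt^2/10}\qquad\text{for }|t|\le d_1 .
\end{equation}

\begin{lemma}\label{lem:rep}
Let $N\ge3$ and $z>a_1$. The density of $|Y|^2$ at $L$ is $\frac1{2\pi}\int_\R\psi$. For every polynomial $P$,
\begin{equation}\label{eq:rep}
\langle P\rangle=\frac{\int\E[Pe^{\ii tQ}]\dd t}{\int\psi\dd t},\qquad\text{and in particular}\qquad \langle y_i\rangle=m_i\frac{\int\omega_i\psi\dd t}{\int\psi\dd t}.
\end{equation}
If $\psi_0$ denotes $\psi$ at $H=0$, then for some $C>0$ that does not depend on $h$,
\begin{equation}\label{eq:Zrep}
Z_N=Ce^{H^2B_1(z)/2}\int\psi(t)\dd t=C\int\psi_0(t)e^{H^2B_1(z-2\ii t)/2}\dd t .
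\end{equation}
\end{lemma}

\begin{proof}
Up to a factor independent of $y$ and $H$, the density of $Y$ is
\[
e^{-H^2B_1(z)/2}\exp\Big(-\frac z2|y|^2+\frac12\sum a_iy_i^2+H\,n\cdot y\Big).
\]
On the sphere this is proportional to the Gibbs density. In polar coordinates, the signed measure $\E[P;Q\in\mathrm dx]$ therefore has a density that is continuous at $0$, where it equals $\langle P\rangle$ times the density of $Q$. Its Fourier transform is $\psi$ times a polynomial in the $\omega_i$, and for $P=Y_i$ this polynomial is $m_i\omega_i$. As $|\omega_i|\le1$ and $N\ge3$, Fourier inversion applies. This proves \eqref{eq:rep} and the first equality in \eqref{eq:Zrep}. The second follows from $2\ii t\omega_i/d_i^2=(d_i-2\ii t)^{-1}-d_i^{-1}$.
\end{proof}

Formula \eqref{eq:Zrep} is the contour integral of \cite{KTJ}, taken along the line $z-2\ii\R$.

\subsection{A conditioning lemma}

We use Gaussian hypercontractivity \cite{Jan} freely: on polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are comparable, uniformly in the number of variables.

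\begin{lemma}\label{lem:cond}
Let $z$ be the critical point. Suppose that, as $N\to\infty$, $\epsilon:=1/(d_1\sqrt V)\to0$ and $d_k/d_1$ is bounded for each fixed $k$.
\begin{itemize}
\item[(a)] Uniformly in $i$, $\langle y_i\rangle=m_i\big(1+O(\frac1{Vd_1d_i})\big)$.
\item[(b)] Let $P_N$ be a finite family of polynomials in $(\xi^{(1)},\xi^{(2)})$, with bounded degrees and bounded $L^2$ norms. Suppose that under $\E$ the triple $(P_N,Q^{(1)}/\sqrt V,Q^{(2)}/\sqrt V)$ converges in law, and that the limit $P$ of $P_N$ is independent of the limit of the other two entries. Then all joint thermal moments of $P_N$ converge to those of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi(\tau)=\psi(\tau/\sqrt V)$. For $|t|>d_1$, compare the first $2k$ algebraic factors in \eqref{eq:psi} with their values at $t=d_1$ and use monotonicity for the rest. With $\tau=t\sqrt V$, this gives
\[
|\psi(t)|\le C_k|\psi(d_1)|(d_1/|t|)^k\le C_ke^{-1/(10\epsilon^2)}\epsilon^{-k}|\tau|^{-k}.
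\]
Together with \eqref{eq:psismall}, we get $|\varphi(\tau)|\le C_k(1+|\tau|)^{-k}$ for every $k$ and all large $N$. Next, \eqref{eq:saddle} and the identity $\omega_i-1=2\ii t\omega_i/d_i$ give
\[
\frac{\psi'}{\psi}=\ii\sum_i\Big(\frac{\omega_i-1}{d_i}+m_i^2(\omega_i^2-1)\Big)=-t\sum_i\Big(\frac{2\omega_i}{d_i^2}+\frac{2m_i^2\omega_i(1+\omega_i)}{d_i}\Big).
\]
Hence $\varphi'=-\tau\varphi\,(1+O(\epsilon|\tau|))$ on $\R$. It follows that $\varphi\to e^{-\tau^2/2}$ and $\int\varphi\to\sqrt{2\pi}$. Since $\int\varphi'=0$, it also follows that $\int\tau\varphi=O(\epsilon)$. Now $\omega_i=1+2\ii\tau\epsilon_i+O(\tau^2\epsilon_i^2)$, where $\epsilon_i=1/(d_i\sqrt V)\le\epsilon$. Inserting this in \eqref{eq:rep} proves (a).

For (b), we claim that every polynomial $F$ of degree at most $r$ in the two replicas satisfies
\begin{equation}\label{eq:dom}
\big|\E[Fe^{\ii t_1Q^{(1)}+\ii t_2Q^{(2)}}]\big|\le C_r\|F\|_2\big(1+V(t_1^2+t_2^2)\big)^{r/2}|\psi(t_1)\psi(t_2)| ,
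\end{equation}
with $C_r$ independent of $N$. Tilting by $e^{v\cdot\xi-|v|^2/2}$ replaces $m_i$ by $m_i+v_i/\sqrt{d_i}$. Therefore
\[
\E\big[e^{v\cdot\xi-|v|^2/2}e^{\ii t_1Q^{(1)}+\ii t_2Q^{(2)}}\big]=\psi(t_1)\psi(t_2)e^{\pi(v)},\qquad
\pi(v)=\sum_{\ell,i}\ii t_\ell\,\omega_i(t_\ell)\Big(\frac{2m_iv_{\ell i}}{\sqrt{d_i}}+\frac{v_{\ell i}^2}{d_i}\Big).
\]
Write $e^{\pi(v)}=\sum_\kappa c_\kappa v^\kappa$. The tilting factor is the generating function of the Hermite polynomials. Expanding $F$ in them and using the Cauchy--Schwarz inequality, we bound the left side of \eqref{eq:dom} by
\[
\|F\|_2\,|\psi(t_1)\psi(t_2)|\Big(\sum_{|\kappa|\le r}\kappa!\,|c_\kappa|^2\Big)^{1/2}.
\]
Now let $v$ be a standard complex Gaussian vector. The monomials $v^\kappa$ are then orthogonal, with squared norms $\kappa!$. So the last sum is at most $\|\sum_{j\le r}\pi(v)^j/j!\|_2^2$, and $\|\pi(v)\|_2^2\le V(t_1^2+t_2^2)$. Hypercontractivity gives \eqref{eq:dom}.

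Let $F_N$ be a monomial in the entries of $P_N$, and let $F$ be the same monomial in $P$. Then $F_N$ is bounded in $L^2$. By the hypothesis and uniform integrability,
\[
\E\big[F_Ne^{\ii(\tau_1Q^{(1)}+\tau_2Q^{(2)})/\sqrt V}\big]\to\E[F]\,e^{-(\tau_1^2+\tau_2^2)/2}.
\]
Apply \eqref{eq:rep} in each replica. Dominated convergence, which \eqref{eq:dom} justifies, gives $\langle F_N\rangle\to\E F$.
\end{proof}

In our applications the entries of $P$ have degree at most two in a Gaussian sequence. They have exponential moments near the origin, so convergence of moments implies convergence in law.

\section{Results from random matrices}\label{sec:rmt}

\subsection{Semicircle law}

For $x>2$ we have $s_1(x)+1/s_1(x)=x$, $s_2(x)=s_1(x)(x^2-4)^{-1/2}$ and $s_3(x)=(x^2-4)^{-3/2}$. Consequently,
\begin{equation}\label{eq:sid}
\frac{s_2(x)^2}{s_1(x)s_3(x)}=1-s_1(x)^2,\qquad \frac{s_2(x)}{(x-2)s_3(x)}=(1+s_1(x))^2\le4 .
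\end{equation}
Put $S_k(w)=N^{1-2k/3}s_k(2+wN^{-2/3})$. For $0<w\le CN^{2/3}$,
\begin{equation}\label{eq:Sk}
S_1(w)\asymp N^{1/3},\qquad N^{1/3}-S_1(w)\asymp w^{1/2},\qquad S_k(w)\asymp w^{3/2-k}\quad(k\ge2).
\end{equation}

\subsection{Rigidity and edge behavior}

Define $\widehat\lambda_i$ by $\sigma_{scl}([\widehat\lambda_i,2])=i/N$, and let $\widehat a_i=N^{2/3}(\widehat\lambda_i-2)$. Then $-\widehat a_i\asymp i^{2/3}$, and $\widehat a_i=-(3\pi i/2)^{2/3}+o(1)$ uniformly for $i\le N^{2/5}$. We use three known results.
\begin{itemize}
\item[(R1)] For each $k$, $(a_1,\dots,a_k)$ converges in law to the top $k$ points of the GOE Airy point process $\alpha_1>\alpha_2>\cdots$. These points are almost surely distinct and tend to $-\infty$ \cite{RRV}.
\item[(R2)] For each $\tau>0$, $\max_i|a_i-\widehat a_i|\le N^\tau$ with probability tending to $1$ \cite{EYY}.
\item[(R3)] There are $C,C_1$ such that, for $C\le i\le N^{2/5}$, the expectation of $\mathbf 1_{\{a_i\le-C_1\}}|a_i+(3\pi i/2)^{2/3}|$ is at most $C(\log i)^2i^{-1/3}$. See \cite[Section 6.2]{LS1}, restated in \cite[Lemma 2.4]{Lan}.
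\end{itemize}

\begin{lemma}\label{lem:tight}
The random variables $\Theta_N=\sum_{i=1}^Ni^{-9/8}|a_i-\widehat a_i|$ are tight.
\end{lemma}

\begin{proof}
By (R1), we can fix $K$ so that $a_K\le-C_1$ with probability as close to $1$ as we wish, for large $N$. The terms with $i<K$ are tight. On the event $a_K\le-C_1$, the sum over $K\le i\le N^{2/5}$ has bounded expectation by (R3). By (R2) with $\tau=1/40$, the remaining sum is $O(N^{1/40-1/20})$ with probability tending to $1$.
\end{proof}

\subsection{Probability notations}

Let $\nu_i$ be absolute values of independent standard Gaussians, independent of $(\alpha_i)$. The symbol $\Rightarrow$ denotes convergence in distribution with respect to the sample. We write $\mathfrak X_N\thto\mathfrak X$ if the thermal law of $\mathfrak X_N$ and all of its moments converge in distribution, jointly with $(a_i,n_i)\Rightarrow(\alpha_i,\nu_i)$, to the conditional law and moments of $\mathfrak X$ given $(\alpha_i,\nu_i)$.

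To prove such a statement, it suffices to find within each subsequence a further one along which it holds. By Lemma \ref{lem:tight} and Skorokhod's theorem, we may pass to a subsequence and a coupling in which $n_i=\nu_i$ and, almost surely,
\begin{equation}\label{eq:good}
a_i\to\alpha_i\ \text{ for each }i,\qquad\sup_N\Theta_N<\infty,\qquad\Big|\sum_{i\le j}(\nu_i^2-1)\Big|\le Cj^{7/12}\ \text{ for all }j .
\end{equation}
The last bound is the law of the iterated logarithm. We call a realization \emph{good} if \eqref{eq:good} holds, the $\alpha_i$ are distinct, and all $\nu_i>0$. From now on we fix a good sample. Constants may depend on it, and $N$ is large. Since goodness does not involve $(T,h)$, the estimates below hold for every sequence of parameters in the relevant regime.

\subsection{Special sums}

We use the renormalized sum
\[
\rsum_{i\ge j}c_i=\lim_{J\to\infty}\Big(\sum_{i=j}^Jc_i-(12J/\pi^2)^{1/3}\Big),
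\]
with $j=1$ unless another value is shown. As in \cite{BCLW,LS2}, we define
\begin{equation}\label{eq:E}
\cE(w)=\rsum_i\frac{\nu_i^2}{w-\alpha_i},\qquad\operatorname{Re}w>\alpha_1 .
\end{equation}

\begin{lemma}\label{lem:sums}
For a good sample the following hold.
\begin{itemize}
\item[(a)] $a_i\le-i^{2/3}/C$ for $C\le i\le N$.
\item[(b)] For fixed $k\ge1$ and $w\ge C$, $A_k(w)-S_k(w)=O(w^{11/16-k})$ and $B_k(w)-A_k(w)=O(w^{7/8-k})$.
\item[(c)] Let $w_N\to w>\alpha_j$, and let $\kappa_i$ be $1$ for all $i$ or $\nu_i^2$ for all $i$. Then the following limits exist and are finite:
\[
\sum_{i=j}^N\frac{\kappa_i}{w_N-a_i}-N^{1/3}\to\rsum_{i\ge j}\frac{\kappa_i}{w-\alpha_i},\qquad
\sum_{i=j}^N\frac{\kappa_i}{(w_N-a_i)^k}\to\sum_{i\ge j}\frac{\kappa_i}{(w-\alpha_i)^k}\quad(k\ge2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $a_i>\frac12\widehat a_{\lceil i/2\rceil}$, then $a_l-\widehat a_l\ge i^{2/3}/C$ for $i/2\le l\le i$. This forces $\Theta_N\ge i^{13/24}/C$, so $i$ is bounded. This proves (a).

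For nonnegative nonincreasing $c_i$, summation by parts and \eqref{eq:good} give
\begin{equation}\label{eq:abel}
\Big|\sum_{i>J}(\nu_i^2-1)c_i\Big|\le C\Big(J^{7/12}c_{J+1}+\sum_{i>J}i^{-5/12}c_i\Big).
\end{equation}
For $w\ge C$ we have $w-a_i\ge(w+i^{2/3})/C$. So \eqref{eq:abel} with $J=0$ gives the second bound in (b). For the first, replacing $a_i$ by $\widehat a_i$ in $A_k(w)$ costs at most
\[
C\Theta_N\sup_i\,i^{9/8}(w+i^{2/3})^{-k-1}\le Cw^{11/16-k}.
\]
By monotonicity, the resulting Riemann sum is within $w^{-k}$ of $S_k(w)$.

The second limit in (c) follows from (a) and dominated convergence. For the first, fix a large $J$ and consider the terms with $i>J$. By \eqref{eq:abel}, replacing $\kappa_i$ by $1$ costs $O(J^{-1/12})$. Replacing $w_N-a_i$ by $|\widehat a_i|$ then costs at most $C\sum_{i>J}(1+|a_i-\widehat a_i|)i^{-4/3}=O(J^{-5/24})$. Finally, since $s_1(2)=1$,
\[
\sum_{i>J}\frac1{|\widehat a_i|}=N^{1/3}-N^{1/3}\int_{\widehat\lambda_J}^2\frac{\mathrm d\sigma_{scl}(x)}{2-x}+O(J^{-2/3})=N^{1/3}-(12J/\pi^2)^{1/3}+O(J^{-2/3})+o(1).
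\]
Thus every limit point of the left side is within $O(J^{-1/12})$ of the $J$th renormalized partial sum. These partial sums are therefore Cauchy, and (c) follows.
\end{proof}

The renormalized sums of squares of Gaussians that appear below converge in every $L^p$. Their means converge by (c), and their centered parts converge because $\sum_{i\ge j}(w-\alpha_i)^{-2}<\infty$. We also use an elementary fact.
\begin{itemize}
\item[(W)] If $\ell_N\in\ell^2$ has norm tending to $1$ and each coordinate tending to $0$, then $(\ell_N\cdot\xi,\xi)$ converges in law to $(\fN,\xi)$, where $\fN$ is a standard Gaussian independent of $\xi$.
\end{itemize}

\section{The Gaussian regime}\label{sec:I}

\subsection{Analysis}

\subsubsection*{Critical point}

Let $z_0=N^{2/3}(\gamma_0-2)$, which is $O(N^{2/3})$, and write $S_k=S_k(z_0)$. Equation \eqref{eq:gamma0} becomes $S_1+H^2S_2=L$. By \eqref{eq:Sk} it takes the form
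\begin{equation}\label{eq:z0}
b+c_1z_0^{1/2}=c_2H^2z_0^{-1/2},\qquad c_1,c_2\asymp1 .
\end{equation}
If $z_0$ is bounded, then $b_-$ and $H^2/(1+b_+)$ are bounded. If $z_0\to\infty$ and $b_-$ is bounded, then $H^2/(1+b_+)\to\infty$. So regime I is equivalent to $z_0\to\infty$, which we now assume. Set
\[
\vartheta=\frac{2H^2S_3}{S_2+2H^2S_3}=\frac{2h^2s_3}{Ts_2+2h^2s_3},\qquad \Delta_k=B_k(z_0)-A_k(z_0)=O(z_0^{7/8-k}).
\]

By Lemma \ref{lem:sums}(b), the function $A_1+H^2B_2-L$ is $O(z_0^{-5/16}+H^2z_0^{-9/8})$ at $z_0$. On $[z_0/2,2z_0]$ its derivative is negative and of order $z_0^{-1/2}+H^2z_0^{-3/2}$. Hence the critical point satisfies $z-z_0=O(z_0^{3/8})$. For $w$ between $z_0$ and $z$ it follows that
\begin{equation}\label{eq:ABS}
A_k(w)=S_k(1+O(z_0^{-5/8})),\qquad B_k(w)=S_k(1+O(z_0^{-5/8})).
\end{equation}
In particular $d_k\sim z_0$ for fixed $k$, and $V\sim2(S_2+2H^2S_3)\ge z_0^{-1/2}/C$. So $\epsilon=O(z_0^{-3/4})$ and Lemma \ref{lem:cond} applies.

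\subsubsection*{Thermal fluctuations}

Here $A_k$ and $B_k$ are evaluated at $z$. For each replica, and for the pair, define
\[
X=\sum_i\frac{n_i\xi_i}{d_i^{1/2}},\qquad U=\sum_i\frac{n_i\xi_i}{d_i^{3/2}},\qquad D=\sum_i\frac{\xi_i^2-1}{d_i},\qquad D_{12}=\sum_i\frac{\xi_i^{(1)}\xi_i^{(2)}}{d_i}.
\]
Under $\E$ their variances are $B_1,B_3,2A_2,A_2$, and the only nonzero covariance is $\Cov(X,U)=B_2$ within a replica. Also $Q=2HU+D$. Let $\vartheta_N=4H^2B_3/V$ and
\[
\widetilde X=X-\frac{2HB_2}VQ,\qquad\widetilde U=HU-\frac{\vartheta_N}2Q=(1-\vartheta_N)HU-\frac{\vartheta_N}2D,\qquad\widetilde R=D_{12}+\widetilde U^{(1)}+\widetilde U^{(2)}.
\]
On the sphere $Q=0$, so there $\widetilde X=n\cdot y-n\cdot m$ and $\widetilde R=L\fR-|m|^2$. Under $\E$ these variables are uncorrelated with $Q^{(1)}$ and $Q^{(2)}$, and
\begin{equation}\label{eq:cov}
\Var\widetilde X=B_1-\vartheta_N\frac{B_2^2}{B_3},\qquad\Var\widetilde R=(1+\vartheta_N)A_2,\qquad\Cov(\widetilde X^{(\ell)},\widetilde R)=(1-\vartheta_N)HB_2 .
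\end{equation}
By \eqref{eq:sid}, \eqref{eq:ABS} and the boundedness of $\gamma_0$, we have $\Var\widetilde X\asymp B_1$. Thus each of $\widetilde X,\widetilde R,Q$ is a linear combination of $X,U,D,D_{12}$ in which no term has variance of larger order than the total.

Since $n_i^2\le Ci^{7/12}$, we have $\max_i(1+n_i^2)d_i^{-k}=O(z_0^{7/8-k})=o(S_k)$. So each index $i$ contributes a vanishing fraction of each variance. By Lyapunov's theorem, the standardized variables $\widetilde X^{(\ell)},\widetilde R,Q^{(\ell)}$ are asymptotically jointly Gaussian and independent of any fixed coordinates $\xi_i^{(\ell)}$. Lemma \ref{lem:cond}(b) now shows that $\widetilde X^{(\ell)},\widetilde R,\xi_i^{(\ell)}$ have the same limit under the Gibbs measure. As their first moments converge too, we may center at the thermal means. By \eqref{eq:dict} and \eqref{eq:ABS}, the quantities in \eqref{eq:cov} correspond to
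\[
\sigma_\fM^2=T\Big(s_1-\vartheta\frac{s_2^2}{s_3}\Big),\qquad\sigma_\fR^2=T^2s_2(1+\vartheta),\qquad\varrho=\frac{Ths_2(1-\vartheta)}{\sigma_\fM\sigma_\fR}.
\]

\subsubsection*{Thermal averages}

Let $\Lambda=A_1(z_0)-S_1=O(z_0^{-5/16})$ and $\Delta_2'=B_2(z_0)-S_2=\Delta_2+O(z_0^{-21/16})$. By the mean value theorem and \eqref{eq:ABS},
\[
A_1(z)-S_1=\Lambda-\widetilde S_2\,(z-z_0),\qquad B_2(z)-S_2=\Delta_2'-2\widetilde S_3\,(z-z_0),\qquad\widetilde S_k=S_k(1+O(z_0^{-5/8})).
\]
Substituting in \eqref{eq:saddle} and solving, we find
\begin{gather*}
z-z_0=\frac{\Lambda+H^2\Delta_2'}{\widetilde S_2+2H^2\widetilde S_3}=\frac{\vartheta\Delta_2}{2S_3}+O(z_0^{3/16}),\\
B_2(z)-S_2=\frac{\widetilde S_2\Delta_2'-2\widetilde S_3\Lambda}{\widetilde S_2+2H^2\widetilde S_3}=(1-\vartheta)\big(\Delta_2+O(z_0^{-21/16})\big).
\end{gather*}
Since $B_2(z)/V=O(1-\vartheta)$, Lemma \ref{lem:cond}(a) gives $N^{1/3}\X=B_1(z)+O(z_0^{-1})$ and $L\langle\fR\rangle=\sum\langle y_i\rangle^2=H^2\big(B_2(z)+O((1-\vartheta)z_0^{-2})\big)$. Expanding $B_1(z)$ around $z_0$, we obtain
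\begin{align}
N^{1/3}\X&=S_1+\Delta_1-\frac{\vartheta S_2}{2S_3}\Delta_2+O(z_0^{-5/16}),\label{eq:chiI}\\
L\langle\fR\rangle&=H^2S_2+H^2(1-\vartheta)\big(\Delta_2+O(z_0^{-21/16})\big).\label{eq:RI}
\end{align}

Now condition only on the eigenvalues. Then $\Delta_k=\sum(n_i^2-1)(z_0-a_i)^{-k}$ is a sum of independent centered terms, and $\Cov(\Delta_j,\Delta_k)\sim2S_{j+k}$. Its coefficients are $O(z_0^{-k})$, while its standard deviation is of order $z_0^{3/4-k}$. So Lyapunov's theorem applies to $(\Delta_1,\Delta_2)$. The fluctuating term in \eqref{eq:chiI} has asymptotic variance $N^{-1/3}\sigma_s^2$, where
\begin{equation}\label{eq:sigmas}
\sigma_s^2=2s_2\Big(1-\vartheta+\frac{\vartheta^2s_2s_4}{4s_3^2}\Big)\ge2s_2\Big(1-\frac\vartheta2\Big)^2\ge\frac{s_2}2 .
\end{equation}
The fluctuating terms in \eqref{eq:chiI} and \eqref{eq:RI} are thus of orders $z_0^{-1/4}$ and $H^2(1-\vartheta)z_0^{-5/4}$, and they dominate the errors. We have proved the following.

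\begin{theorem}\label{thm:I}
Assume regime I and $\varrho\to\varrho_*$. Then, for $\ell=1,2$ and fixed $i$, the variables
\[
\frac{\sqrt N(\fM^{(\ell)}-\langle\fM\rangle)}{\sigma_\fM},\qquad\frac{\sqrt N(\fR-\langle\fR\rangle)}{\sigma_\fR},\qquad\sqrt{N\beta(\gamma_0-2)}\,\big(\fG_i^{(\ell)}-\langle\fG_i\rangle\big)
\]
converge jointly, in the sense of $\thto$, to jointly Gaussian standard normal variables. The limits for $\fM^{(\ell)}$ and $\fR$ have correlation $\varrho_*$, and all other correlations vanish. If $h>0$, then $\sqrt N\langle\fG_i\rangle\sim hn_i/(\gamma_0-2)$ in probability, and
\[
\frac{\sqrt N(\X-s_1)}{\sigma_s}\Rightarrow\NN,\qquad\frac{\sqrt N(\langle\fR\rangle-h^2s_2)}{h^2(1-\vartheta)\sqrt{2s_4}}\Rightarrow\NN .
\]
\end{theorem}

\subsection{Matching with fixed $T$ and $h$}

The variances $\sigma_\fM^2,\sigma_\fR^2,\sigma_s^2$ are the ones computed in \cite{BCLW} for fixed $h>0$. The theorem shows that the same formulas hold however slowly $N^{2/3}(\gamma_0-2)$ diverges.

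\section{Mesoscopic external field: $H^2\sim cb$ and $b\to\infty$}\label{sec:II}

\subsection{Analysis}

Write \eqref{eq:saddle} as $(A_1(z)-N^{1/3})/b+(H^2/b)B_2(z)=1$. By Lemma \ref{lem:sums}(c), the left side converges, at each fixed $w>\alpha_1$, to $c\sum\nu_i^2(w-\alpha_i)^{-2}$. This function decreases strictly from $\infty$ to $0$. By monotonicity $z\to\varsigma$, where
\begin{equation}\label{eq:varsigma}
c\sum_{i\ge1}\frac{\nu_i^2}{(\varsigma-\alpha_i)^2}=1,\qquad\varsigma>\alpha_1 .
\end{equation}
Put $\delta_i=\varsigma-\alpha_i$. Then $d_i\to\delta_i>0$ and $V\asymp H^2\to\infty$, so Lemma \ref{lem:cond} applies. Part (a) gives $N^{1/3}\X=B_1(z)+o(1)$ and $\langle y_i\rangle\sim m_i$.

Use the same infinite sequences $\xi^{(\ell)}$ for all $N$. Let $e$ be the unit vector of $\ell^2$ proportional to $(\nu_i\delta_i^{-3/2})_i$. In the notation of Section \ref{sec:I}, $Q=2HU+D$ with $\|D\|_2$ bounded. Hence $\widetilde Q:=Q/\sqrt V\to e\cdot\xi$ in every $L^p$. Define $\widehat\xi_i=\xi_i-e_i\widetilde Q$. On the sphere $\widehat\xi=\xi$. Under $\E$,
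\[
\frac{\widehat\xi_i}{\sqrt{d_i}}\to\fy_i:=\frac{\xi_i-e_i(e\cdot\xi)}{\sqrt{\delta_i}},
\]
and the sequence $\fy$ is independent of $e\cdot\xi$.

For the replica overlap, put $\eta=(\xi^{(1)}-\xi^{(2)})/\sqrt2$ and $\widetilde\eta=(\widetilde Q^{(1)}-\widetilde Q^{(2)})/\sqrt2$. The means $m_i$ cancel in the last expression of \eqref{eq:dict}. So on the sphere
\[
b-L\fR=\sum_i\frac{(\eta_i-e_i\widetilde\eta)^2}{d_i}-N^{1/3}=\big(A_1(z)-N^{1/3}\big)+\sum_i\frac{\eta_i^2-1}{d_i}-2\widetilde\eta\sum_i\frac{e_i\eta_i}{d_i}+\widetilde\eta^2\sum_i\frac{e_i^2}{d_i}.
\]
Since $(1/d_i)\to(1/\delta_i)$ in $\ell^2$, the right side converges in $L^2$ to $\rsum\frac12(\fy_i^{(1)}-\fy_i^{(2)})^2$. This limit is again independent of the $e\cdot\xi^{(\ell)}$.

Finally, $N^{-1/6}n\cdot(y-m)=N^{-1/6}X$ has variance $N^{-1/3}B_1(z)\to1$ under $\E$, so (W) applies to it. Lemma \ref{lem:cond}(b) now yields the following.

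\begin{theorem}\label{thm:II}
Assume regime II. Let $\fy^{(1)},\fy^{(2)}$ be independent copies of a sequence of independent $N(0,1/\delta_i)$ variables conditioned on $\sum\nu_i\fy_i/\delta_i=0$. Let $\fN^{(1)},\fN^{(2)}$ be further independent standard Gaussians. Then, jointly,
\begin{gather*}
\sqrt{N/T}\,(\fM^{(\ell)}-\langle\fM\rangle)\thto\fN^{(\ell)},\qquad\sqrt L\,(\fG_i^{(\ell)}-\langle\fG_i\rangle)\thto\fy_i^{(\ell)},\\
L\big(\fR-(1-T)\big)\thto-\rsum_i\tfrac12\big(\fy_i^{(1)}-\fy_i^{(2)}\big)^2 .
\end{gather*}
Moreover $\langle\fG_i\rangle^2/(1-T)\Rightarrow c\nu_i^2/\delta_i^2$ and $N^{1/3}(\X-1)\Rightarrow\cE(\varsigma)$.
\end{theorem}

\subsection{Matching with $h\sim N^{-1/6}$ at fixed $T<1$}

The limit of $\fR$ is a renormalized chi-squared sum. Its weights are the eigenvalues of $\operatorname{diag}(1/\delta_i)$ compressed to $e^\perp$. This identifies the random variable that \cite[Section 10.2]{BCLW} describes through a generating function.

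\section{Microscopic external field: $H^2\ll b$ and $b\to\infty$}\label{sec:III}

\subsection{Analysis}

\subsubsection*{The density}

The argument leading to \eqref{eq:varsigma} now gives $z\to\alpha_1$. So $d_1\to0$, and $d_i\to\delta_i:=\alpha_1-\alpha_i>0$ for $i\ge2$. Put
\[
\rho^2=\E Y_1^2=m_1^2+\frac1{d_1},\qquad W=\sum_{i\ge2}(Y_i^2-\E Y_i^2),\qquad u=\sqrt{(\rho^2-W)_+}\,.
\]
By \eqref{eq:saddle} and Lemma \ref{lem:sums}(c), $\rho^2=b+O(1+H^2)\sim b$ and $\|W\|_p\le C_p(1+H)=o(\rho)$. Since $|u-\rho|\le|W|/\rho$, we have for every $p$
\begin{equation}\label{eq:u}
\|u-\rho\|_p\to0,\qquad\PP(W>\rho^2/2)\le C_p\rho^{-p}.
\end{equation}

On the sphere $y_1=\fs u$, where $\fs$ is the sign of $\fG_1$. The surface measure is proportional to $u^{-1}\mathrm dy_2\cdots\mathrm dy_N$ on each hemisphere. Under $\E$, let $\fs$ be an independent uniform sign. The Gibbs law of $(\fs,y_2,\dots,y_N)$ then has density $f/\E f$ with respect to the law of $(\fs,Y_2,\dots,Y_N)$, where
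\[
f=\mathbf 1_{\{u>0\}}\,\frac\rho u\,e^{-d_1(\fs u-m_1)^2/2}.
\]
We compare $f$ with $f_0=e^{-d_1(\fs\rho-m_1)^2/2}$, which depends only on $\fs$. The function $x\mapsto e^{-d_1x^2/2}$ has Lipschitz constant at most $\sqrt{d_1}$. So \eqref{eq:u} gives $f-f_0\to0$ in probability.

Next we show that $f$ is bounded in $L^{3/2}$. On $\{W\le\rho^2/2\}$ we have $f\le\sqrt2$. The set $\{W>\rho^2/2,\ u\ge\rho^{-3}\}$ contributes at most $\rho^6\,\PP(W>\rho^2/2)\le C$ to $\E f^{3/2}$. The variable $Y_2^2+Y_3^2$ has density at most $\sqrt{d_2d_3}/2$, so $W$ has a bounded density. The set $\{u<\rho^{-3}\}$ therefore contributes at most $C\rho^{3/2}\int_0^{\rho^{-6}}x^{-3/4}\dd x\le C$. We conclude that
\begin{equation}\label{eq:f}
\|f-f_0\|_{4/3}\to0,\qquad\E f_0\ge\tfrac12e^{-1/2},\qquad\frac{f_0}{\E f_0}=\frac{e^{\fs n_1H\rho}}{\cosh(n_1H\rho)},
\end{equation}
where the lower bound uses $0\le\rho-m_1\le d_1^{-1/2}$. This is the total variation approximation. We may replace $\rho$ by $\sqrt b$ in the law of the sign, because $\tanh((1+o(1))x)-\tanh x\to0$ uniformly in $x$. By H\"older's inequality, \eqref{eq:f} also transfers the moments of any function of one or two replicas that is bounded in every $L^p$.

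\subsubsection*{Overlaps}

Let $q=\rho^2/L\sim1-T$ and $\overline{\mathcal M}=hN^{-1/3}\sum_{i\ge2}n_i^2/d_i=h(1+O(N^{-1/3}))$. By \eqref{eq:dict},
\begin{equation}\label{eq:MIII}
\fM=\overline{\mathcal M}+\frac{n_1\sqrt q\,\fs+\sqrt T\,\fN_N}{\sqrt N},\qquad\fN_N=N^{-1/6}\Big(\sum_{i\ge2}\frac{n_i\xi_i}{\sqrt{d_i}}+n_1\fs(u-\rho)\Big).
\end{equation}
The limit of $\fN_N$ follows from (W) and \eqref{eq:u}. For the ground state we have the exact identities $L\fG_1^2-b=N^{1/3}-\sum_{i\ge2}y_i^2$ and $L(\fG_1^2-q)=-W$. Their limits follow from Lemma \ref{lem:sums}(c). For the replica overlap,
\[
L\,\fs^{(1)}\fs^{(2)}\fR-b=N^{1/3}-\tfrac12\big(u^{(1)}-u^{(2)}\big)^2-\tfrac12\sum_{i\ge2}\big(\fs^{(1)}y_i^{(1)}-\fs^{(2)}y_i^{(2)}\big)^2 .
\]
The second term is negligible by \eqref{eq:u}. We claim that the means $m_i$ may be dropped from the last sum. They cancel when $\fs^{(1)}=\fs^{(2)}$. Otherwise they contribute a term whose $L^p$ norms are $O(H+H^2)$, which tends to zero if $H\le\rho^{-1/2}$. Given $y_2,\dots,y_N$, the Gibbs weights of $\fs=\pm1$ are proportional to $e^{\pm n_1Hu}$. So if $H>\rho^{-1/2}$, then
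\[
\langle\mathbf 1_{\{\fs=-1\}}\rangle\le e^{-n_1H\rho}+\langle\mathbf 1_{\{u<\rho/2\}}\rangle=O(\rho^{-p})\qquad\text{for every }p .
\]
As $H\le\rho$, the contribution of the means tends to zero in every thermal moment in this case too. What remains converges by Lemma \ref{lem:sums}(c).

\subsubsection*{Susceptibility}

We have $\langle y_1\rangle=\langle u\tanh(n_1Hu)\rangle$. The ratio of $u\tanh(n_1Hu)$ to $\rho\tanh(n_1H\rho)$ lies between $u/\rho$ and $(u/\rho)^2$. Hence
\begin{equation}\label{eq:y1}
\frac{n_1\langle y_1\rangle}H\sim\frac{n_1\sqrt b}H\tanh(n_1H\sqrt b)\asymp\min\Big(\rho^2,\frac\rho H\Big)\ge\frac1{Cd_1}.
\end{equation}
For $i\ge2$, \eqref{eq:rep} gives $|\langle y_i\rangle/m_i-1|\le2d_i^{-1}\int|t\psi|/\int\psi$. Let $\mu^2=d_1m_1^2$, so that $d_1\rho^2=1+\mu^2$ and $V\ge(1+\mu^2)/d_1^2$. Computing the density of $|Y|^2$ at $L$ by conditioning on $Y_2,\dots,Y_N$, we get
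\[
\int\psi=\frac{\sqrt{2\pi d_1}}\rho\,\E f\ge\frac{d_1}{C\sqrt{1+\mu^2}}.
\]
For $|t|>d_1$, the factors $i=1,\dots,5$ of \eqref{eq:psi} give $|\psi(t)|\le C(d_1/|t|)^{1/2}e^{-2\mu^2/5}(1+|t|)^{-2}$. Together with \eqref{eq:psismall}, this gives
\[
\int|t\psi|\le C\Big(\frac{d_1^2}{1+\mu^2}+\sqrt{d_1}\,e^{-2\mu^2/5}\Big),\qquad\text{so}\qquad\frac{\int|t\psi|}{\int\psi}\le\frac C{\sqrt{d_1}}.
\]
Therefore $\sum_{i\ge2}n_i\langle y_i\rangle/H=N^{1/3}+O(d_1^{-1/2})$. The error is negligible compared with \eqref{eq:y1}. We have proved the following.

\begin{theorem}\label{thm:III}
Assume regime III, and let $z$ be the critical point.
\begin{itemize}
\item[(a)] The total variation distance between the thermal law of $(\fs,y_2,\dots,y_N)$ and the law of independent variables with
\[
\E\fs=\tanh(n_1H\sqrt b),\qquad y_i\sim N\Big(\frac{Hn_i}{z-a_i},\frac1{z-a_i}\Big)
\]
tends to zero in probability. Also $\fG_1^2/(1-T)\thto1$.
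\item[(b)] Suppose that $H\sqrt b\to p\in[0,\infty]$ and $H\to H_*\in[0,\infty]$. Let $\fs_*^{(\ell)}$ be signs of mean $\tanh(\nu_1p)$, and let $\fN^{(\ell)},\xi_i^{(\ell)}$ be standard Gaussians, all independent given $(\alpha_i,\nu_i)$. With $\fN_N$ as in \eqref{eq:MIII}, the following hold jointly, for both replicas:
\begin{gather*}
\fs\thto\fs_*,\qquad\fN_N\thto\fN,\qquad y_i-m_i\thto\xi_i/\sqrt{\delta_i}\quad(i\ge2),\\
L\big(\fs^{(1)}\fs^{(2)}\fR-(1-T)\big)\thto-\rsum_{i\ge2}\frac{\big(\fs_*^{(1)}\xi_i^{(1)}-\fs_*^{(2)}\xi_i^{(2)}\big)^2}{2\delta_i},\\
L\big(\fG_1^2-(1-T)\big)\thto-\rsum_{i\ge2}\Big(\frac{H_*\nu_i}{\delta_i}+\frac{\xi_i}{\sqrt{\delta_i}}\Big)^2\quad\text{if }H_*<\infty,\\
\frac LH\big(\fG_1^2-q\big)\thto-2\sum_{i\ge2}\frac{\nu_i\xi_i}{\delta_i^{3/2}}\quad\text{if }H_*=\infty .
\end{gather*}
\item[(c)] In probability, $N^{1/3}(\X-1)\sim H^{-1}n_1\sqrt b\,\tanh(n_1H\sqrt b)$.
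\end{itemize}
\end{theorem}

\subsection{Matching with $h\sim N^{-1/2}$ and $h\sim N^{-1/3}$ at fixed $T<1$}

Since $H\sqrt b=h\sqrt{N(1-T)}/T$, part (a) proves Conjecture 11.1 of \cite{BCLW}. Part (b) with $0<H_*<\infty$ proves their prediction for the ground state overlap at $h\sim N^{-1/3}$. The limit law of $\fs^{(1)}\fs^{(2)}\fR$, on the other hand, does not depend on the field anywhere in regime III.

\section{The critical window: $T-1=O(N^{-1/3})$ and $h=O(N^{-1/3})$}\label{sec:IV}

\subsection{Analysis}

\subsubsection*{The limiting Gibbs measure}

In this section we take $z=a_1+1$, which need not be the critical point. Then $d_i\to\delta_i:=1+\alpha_1-\alpha_i$. Write $(y_1,y_2)=u(\cos\phi,\sin\phi)$. In the coordinates $(\phi,y_3,\dots,y_N)$, the surface measure is a constant multiple of Lebesgue measure on $[0,2\pi)\times\{\sum_{i\ge3}y_i^2<L\}$. Under $\E$, let $\phi$ be uniform and independent of $\xi$. The Gibbs law of $(\phi,y_3,\dots,y_N)$ has density $f_N/\E f_N$ with respect to the law of $(\phi,Y_3,\dots,Y_N)$, where
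\[
f_N=\mathbf 1_{\{u>0\}}\exp\Big(-\frac12\sum_{i=1}^2d_i(y_i-m_i)^2\Big),\qquad u^2=\Big(L-\sum_{i\ge3}Y_i^2\Big)_+ .
\]
Define the corresponding limit objects by
\begin{gather*}
\fy_i=\frac{H_*\nu_i}{\delta_i}+\frac{\xi_i}{\sqrt{\delta_i}}\quad(i\ge3),\qquad u_*^2=\Big(b_*-\rsum_{i\ge3}\fy_i^2\Big)_+,\qquad(\fy_1,\fy_2)=u_*(\cos\phi,\sin\phi),\\
f=\mathbf 1_{\{u_*>0\}}\exp\Big(-\frac12\sum_{i=1}^2\delta_i\Big(\fy_i-\frac{H_*\nu_i}{\delta_i}\Big)^2\Big).
\end{gather*}
By Lemma \ref{lem:sums}(c), $\sum_{i\ge3}Y_i^2-N^{1/3}\to\rsum_{i\ge3}\fy_i^2$ in every $L^p$. The limit has no atoms, and $0\le f_N\le1$. Hence $f_N\to f$ in every $L^p$.

We check that $\E f>0$. For each $J$,
\[
\rsum_{i\ge3}\fy_i^2=\rsum_{i\ge3}\E\fy_i^2+\sum_{i=3}^J(\fy_i^2-\E\fy_i^2)+\sum_{i>J}(\fy_i^2-\E\fy_i^2).
\]
The last sum is centered, so it is nonpositive with positive probability. Independently, the middle sum is less than $1-\sum_{i=3}^J1/\delta_i$ with positive probability. Since $\sum1/\delta_i=\infty$, it follows that $\PP(u_*>0)>0$.

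Let $\mu_{b_*,H_*}$ be the law of $\fy$ under the weight $f/\E f$. It gives a meaning to the formal measure
\[
\exp\Big(\sum_i\big(\tfrac12\alpha_i\fy_i^2+H_*\nu_i\fy_i\big)\Big)\,\delta\Big(\rsum_i\fy_i^2-b_*\Big)\prod_i\mathrm d\fy_i .
\]
Under $\E$, each $y_i$ converges to $\fy_i$ in every $L^p$. So does $y^{(1)}\cdot y^{(2)}$ to $\sum\fy_i^{(1)}\fy_i^{(2)}$, because $(m_i)$ and $(1/d_i)$ converge in $\ell^2$. Also, by \eqref{eq:dict} and Lemma \ref{lem:sums}(c),
\[
\sqrt{N/T}\,(\fM-h)=N^{-1/6}\sum_{i\ge3}\frac{n_i\xi_i}{\sqrt{d_i}}+O(N^{-1/6})\quad\text{in every }L^p,
\]
and (W) applies. Multiplying by the bounded convergent densities gives the thermal limits, with all moments.

\subsubsection*{The scaling function}

Define
\begin{equation}\label{eq:Z}
\cZ(b,H)=\int_\R\E\Big[\exp\Big(\ii t\Big(\rsum_i\frac{\xi_i^2}{\delta_i}-b\Big)\Big)\Big]\exp\Big(\frac{H^2}2\,\cE(\alpha_1+1-2\ii t)\Big)\dd t .
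\end{equation}
Let $\cE_N=B_1-N^{1/3}$. By \eqref{eq:Zrep},
\[
e^{-N^{1/3}H^2/2}Z_N=C\int\psi_0(t)e^{H^2\cE_N(z-2\ii t)/2}\dd t ,
\]
with $C$ independent of $h$. By Lemma \ref{lem:sums}(c), the integrand converges pointwise to that of \eqref{eq:Z}. Here we use that $\cE_N(z-2\ii t)-\cE_N(z)$ is a sum with terms dominated by $2|t|n_i^2/d_i^2$. We also have
\[
|\psi_0(t)|\le C_k(1+|t|)^{-k},\qquad\operatorname{Re}\cE_N(z-2\ii t)\le\cE_N(z)\le C,\qquad|\cE_N(z-2\ii t)|\le C(1+|t|).
\]
So the integral and its derivative in $H^2$ converge to those of $\cZ$. The integral equals $\pi\sqrt{d_1d_2}\,e^{H^2\cE_N(z)/2}\,\E f_N$, so $\cZ>0$. Since $N^{1/3}\X=2\partial_{H^2}\log Z_N$ and $T\to1$, we have proved the following.

\begin{theorem}\label{thm:IV}
Assume regime IV. Let $\fy^{(1)},\fy^{(2)}$ be independent draws from $\mu_{b_*,H_*}$, and let $\fN^{(1)},\fN^{(2)}$ be further independent standard Gaussians. Then, jointly,
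\[
\sqrt N(\fM^{(\ell)}-h)\thto\fN^{(\ell)},\qquad N^{1/6}\fG_i^{(\ell)}\thto\fy_i^{(\ell)},\qquad N^{1/3}\fR\thto\sum_{i\ge1}\fy_i^{(1)}\fy_i^{(2)} .
\]
Moreover,
\[
N^{1/3}(\X-1)\Rightarrow2\partial_{H^2}\log\cZ(b_*,H_*),\qquad N\Big(\D-\frac{h^2}2\Big)\Rightarrow\log\frac{\cZ(b_*,H_*)}{\cZ(b_*,0)}.
\]
\end{theorem}

\subsection{Matching with $h=0$}

At $b_*=H_*=0$, the limit of $\fR$ is the one found by Du and Huang \cite{DH}. At that point they also prove convergence of the disorder-averaged second moment, which we do not address. Theorems \ref{thm:I}--\ref{thm:IV} together prove Theorem \ref{thm:main}.

\section{Fluctuations of the field-induced free energy}\label{sec:fe}

Fix $T$ and regard $\Phi(H)=N\beta\D$ as a function of $H$. Then $\Phi(0)=0$ and $\Phi'(H)=HN^{1/3}\X$. We integrate our estimates for $\X$. For a good sample they hold along every sequence of parameters, and so they are uniform. In particular, regimes II--IV give, for each $C_0$,
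\begin{equation}\label{eq:unif}
N^{1/3}|\X-1|\le C\big(1+\sqrt{b_+}/H\big)\qquad\text{whenever }b\ge-C_0\text{ and }H^2\le C_0(1+b_+).
\end{equation}
Indeed, a sequence violating this bound would have a subsequence in one of those regimes. In the same way, \eqref{eq:chiI} holds with a uniform constant whenever $z_0\ge K$, for some constant $K$.

\subsection{Regimes II and III}

In regime III, the asymptotics of Theorem \ref{thm:III}(c) hold uniformly for fields in $(0,H]$. Integrating, we get $\Phi(H)-\frac12N^{1/3}H^2\sim\log\cosh(n_1H\sqrt b)$.

In regime II, write the variable of integration as $\sqrt{c'b}$. Theorem \ref{thm:II}, the bound \eqref{eq:unif} and dominated convergence give
\[
\frac{\Phi(H)-\frac12N^{1/3}H^2}b\to\frac12\int_0^c\cE(\varsigma(c'))\dd c'=\frac12\big(\varsigma-\alpha_1+c\,\cE(\varsigma)\big).
\]
To see the last equality, note that \eqref{eq:varsigma} says $1+c\,\cE'(\varsigma)=0$. Hence the derivative of $\varsigma+c\,\cE(\varsigma)$ in $c$ is $\cE(\varsigma)$. Also $\varsigma\to\alpha_1$ and $c\,\cE(\varsigma)\to0$ as $c\to0$, because $c\nu_1^2\le(\varsigma-\alpha_1)^2$.

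\subsection{Regime I}

Let $z_0(x)$ be the value of $z_0$ at field $x\in(0,H]$. Differentiating $S_1+x^2S_2=L$ gives $xz_0'(x)=\vartheta S_2/S_3$. By \eqref{eq:sid}, this lies between $0$ and $4z_0(x)$. Hence $z_0(x)\ge(x/H)^4z_0(H)$.

Let $H_1=\inf\{x>0:z_0(x)\ge K\}$. Since $\mathrm d\Delta_1/\mathrm dz_0=-\Delta_2$, on $(H_1,H]$ we can write \eqref{eq:chiI} as
\[
\Phi'(x)=xS_1(z_0(x))+\frac{\mathrm d}{\mathrm dx}\Big(\frac{x^2}2\Delta_1(z_0(x))\Big)+O\big(x\,z_0(x)^{-5/16}\big).
\]
The error integrates to at most $Cz_0(H)^{-5/16}\int_0^Hx(H/x)^{5/4}\dd x=O(H^2z_0(H)^{-5/16})$.

If $H_1>0$, then $z_0(H_1)=K$, so $H_1^2\le CH^2z_0(H)^{-1/2}$. By \eqref{eq:z0}, $b_+\le CH_1^2$ and \eqref{eq:unif} applies on $(0,H_1]$. Thus $\Phi(H_1)$ and $\int_0^{H_1}xS_1(z_0(x))\dd x$ both equal $\frac12N^{1/3}H_1^2+O(H_1^2)$. The boundary term $H_1^2\Delta_1(K)$ is also $O(H_1^2)$. In all cases, therefore,
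\[
\Phi(H)=\int_0^HxS_1(z_0(x))\dd x+\frac{H^2}2\Delta_1+O(H^2z_0^{-5/16}).
\]
We saw in Section \ref{sec:I} that $\Delta_1$ is asymptotically Gaussian with variance $2S_2\asymp z_0^{-1/2}$. Returning to the original variables, we obtain the next theorem, which completes the proof of Theorem \ref{thm:resp}.

\begin{theorem}\label{thm:fe}
In regime I,
\[
\frac{\sqrt{2N}}{h^2\sqrt{s_2}}\Big(\D-\int_0^hx\,s_1(\gamma_0(T,x))\dd x\Big)\Rightarrow\NN .
\]
In regime II,
\[
\frac{2N^{2/3}}{1-T}\Big(\D-\frac{h^2}2\Big)\Rightarrow\varsigma-\alpha_1+c\,\cE(\varsigma).
\]
In regime III, $N\beta(\D-h^2/2)\sim\log\cosh(n_1H\sqrt b)$ in probability. In regime IV the limit is given by Theorem \ref{thm:IV}.
\end{theorem}

\section{Sharpness of the Gaussian regime}\label{sec:sharp}

We prove Theorem \ref{thm:sharp}. The equivalence of (i) and (ii) was shown after \eqref{eq:z0}. The implication from (i) to (iii) follows from Theorem \ref{thm:I}, since the marginal limit for $\fR$ does not depend on $\varrho_*$.

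Suppose that (i) fails, and pass to a subsequence in regime II, III or IV. By the convergence of types theorem, it suffices to show that, for a good sample, some affine normalization of $\fR$ has a limit that is neither constant nor Gaussian. We use the following observation. Let $\eta_j$ be independent standard Gaussians, and let $\kappa_j\ge0$ satisfy $\sum\kappa_j^2<\infty$. Then
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(-\lambda\sum_j\kappa_j(\eta_j^2-1)\Big)=\sum_j\Big(\lambda\kappa_j-\frac12\log(1+2\lambda\kappa_j)\Big)=o(\lambda^2)\qquad\text{as }\lambda\to+\infty,
\end{equation}
by dominated convergence. For a nonconstant Gaussian, the logarithm of the Laplace transform grows quadratically.

In regime II, and in regime III with $p=\infty$, the limit is a constant minus such a sum, with the $\kappa_j$ not all zero. In regime III with $p<\infty$, the ratio $\fR/(1-T)$ converges to $\fs_*^{(1)}\fs_*^{(2)}$, which takes two values.

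In regime IV, the constraint $\rsum\fy_i^2=b_*$ gives
\[
\sum_i\fy_i^{(1)}\fy_i^{(2)}=b_*-\rsum_i\tfrac12\big(\fy_i^{(1)}-\fy_i^{(2)}\big)^2\le b_*-\rsum_{i\ge3}\frac{\big(\xi_i^{(1)}-\xi_i^{(2)}\big)^2}{2\delta_i}.
\]
The density $f/\E f$ is bounded. So \eqref{eq:mgf} shows that the logarithm of the Laplace transform of the left side is at most $o(\lambda^2)$ as $\lambda\to+\infty$. The left side is not constant either. Indeed, the reflection $\fy_1^{(1)}\mapsto-\fy_1^{(1)}$ preserves null sets and changes it by $-2\fy_1^{(1)}\fy_1^{(2)}$, which is almost surely nonzero. Hence (iii) fails in every case. \qed

\begin{thebibliography}{99}\small
\bibitem{BCLW} J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu, Spherical spin glass model with external field, arXiv:2010.06123.
\bibitem{BL} J. Baik and J. O. Lee, Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model, J. Stat. Phys. 165 (2016), 185--224.
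\bibitem{BK} T. H. Berlin and M. Kac, The spherical model of a ferromagnet, Phys. Rev. 86 (1952), 821--835.
\bibitem{CW} E. Collins-Woodfin, Overlap of a spherical spin glass model with microscopic external field, arXiv:2101.07704.
\bibitem{CWL} E. Collins-Woodfin and H. G. Le, Free energy fluctuations of SSK along the non-monotonic critical-external-field curve, arXiv:2612.39315.
\bibitem{Dry} I. L. Dryden, Statistical analysis on high-dimensional spheres and shape spaces, arXiv:math/0508279.
\bibitem{DH} H. Du and B. Huang, Overlap distribution of the critical Sherrington--Kirkpatrick model, arXiv:2608.08752.
\bibitem{EYY} L. Erd\H os, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, Adv. Math. 229 (2012), 1435--1515.
\bibitem{FL} Y. V. Fyodorov and P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, J. Stat. Phys. 154 (2014), 466--490.
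\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{JKOP} I. M. Johnstone, Y. Klochkov, A. Onatski and D. Pavlyshyn, Spin glass to paramagnetic transition and triple point in spherical SK model, arXiv:2104.07629.
\bibitem{Kiv} P. Kivimae, Critical fluctuations for the spherical Sherrington--Kirkpatrick model in an external field, arXiv:1908.07512.
\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless and R. C. Jones, Spherical model of a spin-glass, Phys. Rev. Lett. 36 (1976), 1217--1220.
\bibitem{Lan} B. Landon, Free energy fluctuations of the 2-spin spherical SK model at critical temperature, J. Math. Phys. 63 (2022); arXiv:2010.06691.
\bibitem{LS1} B. Landon and P. Sosoe, Fluctuations of the overlap at low temperature in the 2-spin spherical SK model, Ann. Inst. Henri Poincar\'e Probab. Stat. 58 (2022); arXiv:1905.03317.
\bibitem{LS2} B. Landon and P. Sosoe, Fluctuations of the 2-spin SSK model with magnetic field, arXiv:2009.12514.
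\bibitem{Luk} J. Lukkarinen, Multi-state condensation in Berlin--Kac spherical models, arXiv:1806.01806.
\bibitem{NS} V. L. Nguyen and P. Sosoe, Central limit theorem near the critical temperature for the overlap in the 2-spin spherical SK model, arXiv:1809.03675.
\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011), 919--944.
\end{thebibliography}

\end{document}
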